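# Sharp Sampling Inequalities for Infinitely Smooth Functions, and Their Dependence on the Space Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling inequalities for infinitely smooth functions give error bounds that decay exponentially as the fill distance tends to zero. We determine the constant in the exponent. For the native space of a Gaussian, on any convex body and with the fill distance measured in any norm, the best constant is given by an extremal problem for plurisubharmonic functions. On the cube $[-1,1]^d$ with the maximum norm it equals $(\pi/4+o(1))/\log\log d$. Accordingly, the constant in the Madych–Nelson lemma, originally at least $2^d d!$, has true order $\log\log d$. On the unit ball of a Banach space, the loss in the exponent is comparable to a martingale invariant, which is finite exactly for superreflexive spaces. It follows that the plank theorems of Bang and Ball do not extend from hyperplanes to algebraic hypersurfaces, even up to a constant factor.

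**Keywords:** sampling inequalities, Gaussians, norming sets, fill distance, plank theorems, superreflexivity

**Classification:** 41A17, 41A25, 41A63, 46B20, 32U35, 65D12

## 1 Introduction

A sampling inequality controls a function by its values on a discrete set and by a small multiple of a strong norm. Applied to the residual of a stable reconstruction method, it yields an a priori error estimate.

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed balls $B(x,r)$, unit ball $B$ and dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\mathbb P_n$ for the real polynomials of total degree at most $n$, and $\|u\|_S=\sup_S|u|$. The fill distance of $X\subset\Omega$ is
$$h_{X,\Omega}:=\sup_{x\in\Omega}\inf_{\xi\in X}\|x-\xi\| .$$

For the native space $\mathcal N_G$ of a Gaussian and small Euclidean fill distance $h$, Rieger and Zwicknagl [15] proved on cubes that
$$\|u\|_{L_q(\Omega)}\le e^{a\log(h)/h}\|u\|_{\mathcal N_G}+e^{\tilde a/h}\|u\|_X, \tag{1}$$
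where $a>0$ decays very fast with $d$. Under a cone condition they obtained an exponent independent of $d$, but only of order $\log(h)/\sqrt h$.

The loss on cubes goes back to Madych and Nelson [13, Lemma 1], see also [18, Section 11.4]. Their lemma concerns a cube $\Omega$ divided into $m^d$ equal subcubes, each containing a point of $X$. If $m\ge\gamma_d(n+1)$, then
$$\|p\|_\Omega\le e^{2d\gamma_d(n+1)}\|p\|_X\qquad\text{for all }p\in\mathbb P_n .$$
Here $\gamma_1=2$ and $\gamma_d=2d(1+\gamma_{d-1})\ge 2^dd!$. Two questions arise. What is the best exponent in (1), and how must it depend on the dimension?

Precise bounds are known in one variable [12], and exponents independent of $d$ are known for product grids [6, 11]. For scattered sets, the closest result is due to Glazyrin, Karasev and Polyanskii [9, Corollary 1.7]: for every nonzero $p\in\mathbb P_n$, the Euclidean unit ball contains a point at distance at least $1/n$ from the zeros of $p$. In the setting of Madych and Nelson, this gives unisolvence when $m$ is of order $\sqrt d\,n$. For products of affine factors, Ball's plank theorem [1] gives the distance $1/n$ in every norm. One might therefore expect that $\gamma_d$ can be replaced by an absolute constant. This turns out to be false, although by a very slowly growing factor.

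In this paper we answer both questions. Let $\mathcal L$ be the class of continuous plurisubharmonic functions $V:\mathbb C^d\to\mathbb R$ with $V(z)\le\log(1+|z|)+O(1)$. We define the *slope* of $V$ at $x\in\mathbb R^d$, and a number attached to $\Omega$, by
$$\operatorname{sl}V(x):=\sup_{y\in\mathbb R^d\setminus\{0\}}\frac{V(x+iy)-V(x)}{\|y\|},\qquad \sigma(\Omega):=\sup_{V\in\mathcal L}\ \inf_{x\in\Omega}\operatorname{sl}V(x).$$
On every convex body and in every norm, the asymptotic threshold below which all sets of fill distance $h$ determine $\mathbb P_n$ is $nh=\pi/(2\sigma(\Omega))$ (Theorem 2.3). The supremum of the admissible exponents in (1) is
$$a_*=\frac{\pi}{4\sigma(\Omega)}$$
(Theorem 6.1). The geometry of the Madych–Nelson lemma is that of $[-1,1]^d$ with the maximum norm. There we find
$$a_*=\frac{\pi/4+o(1)}{\log\log d}\qquad(d\to\infty).$$
Moreover, $\gamma_d$ can be replaced by $C\log\log d$ and by nothing of smaller order, and the factor in the lemma can be replaced by $C^n$ (Section 5). Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

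These results follow from estimates for arbitrary norms. In Section 3 we attach to each real Banach space a number $\Lambda\in[1,\infty]$, defined by counting long steps of martingales in the dual ball. In finite dimensions $c\Lambda\le\sigma(B)\le C\Lambda$. If $|u|_k$ denotes the supremum of the $k$-th derivatives in unit directions, then
$$\|u\|_B\le (C\Lambda h)^k|u|_k+C^k\|u\|_X\qquad\text{whenever }C\Lambda kh\le1 .$$
For large $k$, this range of $h$ is optimal up to an absolute factor. Such an inequality holds in a Banach space if and only if the space is superreflexive. For Euclidean norms $\Lambda\le3$, and we obtain the order $\log(h)/h$ with an exponent independent of $d$ on every domain with a cone condition.

The upper bounds build on two known ideas: examining a function near a point of maximal modulus, as in Beurling's work [7], and first multiplying by a weight, as in [9]. Slopes of Siciak's extremal function appear in Baran's Bernstein inequalities [4]. Lemmas 3.1 and 3.3 are quantitative forms of Pisier's renorming argument [14]. The use of trees to obstruct smoothness goes back to James [10], see also [5]. The main new step is Lemma 2.2, which turns a plurisubharmonic function of large slope into real polynomials with dense zeros.

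## 2 Estimates on Convex Bodies

Let $\Omega\subset\mathbb R^d$ be compact and convex with $B(0,r)\subset\Omega\subset B(0,R)$. The number $\sigma(\Omega)$ decreases as $\Omega$ grows, and $\sigma(x_0+\lambda\Omega)=\sigma(\Omega)/\lambda$. It is finite by Theorem 3.5 below.

Suppose that $\|f\|_*=1$ and that an interval $I$ contains $f(\Omega)$ in its interior. Then $V(z)=|I|^{-1}\int_I\log|f(z)-t|\,dt$ has slope at least $\pi/|I|$ on $\Omega$. Hence
$$\sigma(\Omega)\ge\frac{\pi}{\operatorname{width}(\Omega)},\qquad\text{in particular}\quad\sigma(B)\ge\frac\pi2 . \tag{2}$$

We use three classical facts.

- Chebyshev's inequality on lines through $x_0$ gives, in any normed space,
$$|p(x)|\le(2\|x-x_0\|/\varrho)^n\|p\|_{B(x_0,\varrho)}\qquad\text{for }p\in\mathbb P_n,\ \|x-x_0\|\ge\varrho. \tag{3}$$
- If $F$ is entire, real on $\mathbb R$, and $|F(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}$, then $F'^2+\sigma^2F^2\le\sigma^2$ on $\mathbb R$ [8, Section 11.4]. If also $F(0)=1$, it follows that $F(s)\ge\cos\sigma s$ for $|s|\le\pi/\sigma$.
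- Let $V\in\mathcal L$ and let $S\subset\mathbb C^d$ be compact. On $S$, the function $V$ is the pointwise supremum of $\frac1k\log|P|$ over all $k\ge 1$ and all complex polynomials $P$ of degree at most $k$ with $|P|\le e^{kV}$ on $S$. This is the weighted Siciak–Zakharyuta theorem with weight $V|_S$, see [17] and [16, Appendix B].

We write $\mathcal G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ for the Green function of $\mathbb C\setminus[-1,1]$.

**Lemma 2.1** *Let $0<\tau<\pi/(2\sigma(\Omega))$. There are $A$ and $n_0$ such that for all $n\ge n_0$ and $p\in\mathbb P_n$ there is $x^*\in\Omega$ with $|p|\ge A^{-n}\|p\|_\Omega$ on $B(x^*,\tau/n)$.*

**Proof:** Choose $\epsilon\in(0,1)$ and $\sigma'$ with $\sigma(\Omega)/(1-\epsilon)<\sigma'<\pi/(2\tau)$. Choose $\delta>0$ such that $x+b\in\Omega$ whenever $x\in(1-\epsilon)\Omega$ and $|b|\le2\delta$. For $p\neq0$ put $v=\frac1n\log|p|$ and
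$$V(z):=\max_{b\in\mathbb R^d}\big(v(z+b)-|b|^2/\delta^2\big).$$
Since $p$ cannot vanish identically on $z+\mathbb R^d$, the function $V$ is finite and continuous. It is plurisubharmonic and has the required growth, so $V\in\mathcal L$. Hence there is $x\in(1-\epsilon)\Omega$ with $\operatorname{sl}V(x)\le\sigma'$.

Let $b$ attain the maximum for $z=x$, and let $M$ be the maximum of $v$ on the Euclidean ball of radius $\delta$ about $x$. Then $V(x)\ge M-1$. If $t=|b|/\delta\ge1$, then (3) gives $V(x)\le M+\log(2t)-t^2$, which forces $t<2$. Thus $x^*:=x+b$ lies in $\Omega$ and $v(x^*)\ge M-1$. By (3) again, $|p(x^*)|\ge A_1^{-n}\|p\|_\Omega$ with $A_1$ independent of $n$ and $p$.

For $\|w\|=1$ consider
$$F(\zeta):=\frac{p(x^*+\zeta w/n)}{p(x^*)}\,e^{-2\zeta\, b\cdot w/\delta^2}.$$
Test the maximum defining $V(x+itw/n)$ with the vector $b+sw/n$, and use the bound on the slope. This gives
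$$|F(s+it)|\le\exp\big(\sigma'|t|+s^2|w|^2/(n\delta^2)\big).$$
These functions form a normal family. Every limit as $n\to\infty$ is at least $\cos\sigma'\tau>0$ on $[-\tau,\tau]$, by the second fact above. So for $n\ge n_0$, all of them are at least $\frac12\cos\sigma'\tau$ on $[-\tau,\tau]$. As $b\cdot w$ is uniformly bounded, the claim follows. □

For the converse we construct complex polynomials such that the largest of them oscillates rapidly at every point. The places where two of them have nearly equal modulus will cost only a bounded number of additional factors.

**Lemma 2.2** *Let $W\subset\mathbb R^d$ be compact, $V\in\mathcal L$, and $\operatorname{sl}V>\sigma>0$ on $W$. Then for all large $n$ there is a nonzero $p\in\mathbb P_n$ that has a zero in $B(x,\pi/(2\sigma n))$ for every $x\in W$.*

**Proof:** The slope is lower semicontinuous. So we can choose $\sigma<\sigma_3<\sigma_2<\sigma_1$ with $\operatorname{sl}V>\sigma_1$ on $W$. Below, $A_1,A_2,\dots$ are positive and independent of $x\in W$ and of the integer $m$.

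*Step 1.* By compactness there are $\eta,\varrho>0$ such that each $x\in W$ has a $y\in\varrho B$ with $V(x+iy)-\sigma_1\|y\|>V(x)+\eta$. Apply the third fact, take a finite subcover, and raise the polynomials to suitable powers. We obtain $k$ and finitely many $P_j$ of degree at most $k$ with
$$V-\eta<\tfrac1k\max_j\log|P_j|\le V\qquad\text{on }W+i\varrho B .$$
Consider the compact family of polynomials
$$f(x)=e^{-k\sigma_1\|y\|}P_j(x+iy),\qquad y\in\varrho B,$$
and let $\Phi(x)$ be their maximal modulus at $x$. Then $\Phi>e^{kV}$ on $W$. Hence a member with $|f(x)|=\Phi(x)$ has $y\ne0$.

For such a member, $t\mapsto\log|P_j(x+ity)|-k\sigma_1t\|y\|$ attains its maximum over $[0,1]$ at $t=1$. Its derivative there is nonnegative, that is,
$$-\operatorname{Im}\frac{\partial_yf(x)}{f(x)}\ge k\sigma_1\|y\| .$$
Thus $\|\nabla\arg f(x)\|_*\ge k\sigma_1$. By compactness there is $\epsilon\in(0,1)$ such that $\|\nabla\arg f(x)\|_*>k\sigma_2$ whenever $x\in W$ and $|f(x)|\ge(1-\epsilon)\Phi(x)$.

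Choose members $f_1,\dots,f_M$ with $\max_j|f_j|\ge(1-\epsilon/2)\Phi$ on $W$. By Sard's theorem we can multiply them by constants in $[1-\epsilon/2,1]$ so that, for $j\ne l$, zero is a regular value of $\log|f_j/f_l|$ on $\{x\in\mathbb R^d:f_j(x)f_l(x)\neq0\}$. After this change, any $f_j$ of maximal modulus at a point $x\in W$ satisfies
$$|f_j(x)|\ge A_1,\qquad\|\nabla\arg f_j(x)\|_*>k\sigma_2 . \tag{4}$$

*Step 2.* Let $m$ be large and put $h_m=\pi/(2k\sigma_3m)$. On $\mathbb R^d$ define the real polynomials
$$S_m:=\operatorname{Re}\sum_jf_j^m,\qquad q_{jl}:=|f_j|^2-|f_l|^2 .$$
Fix $x\in W$ and let $f_j$ have maximal modulus at $x$. By (4),
$$|f_l/f_j|\le|f_l(x)/f_j(x)|+A_2/m\qquad\text{on }B(x,h_m).$$
Along a suitable diameter of this ball, $m\arg f_j$ changes by at least $\pi\sigma_2/\sigma_3-O(1/m)$. For large $m$ this exceeds $\pi+2\beta$ with a fixed $\beta\in(0,\pi/2)$. So $\cos(m\arg f_j)$ takes both values $\pm\sin\beta$ on the ball. Fix $T>0$ with $Me^{A_2-T}<\sin\beta$.

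Suppose first that $|f_l(x)/f_j(x)|\le1-T/m$ for all $l\ne j$. Then $\sum_{l\neq j}|f_l|^m<|f_j|^m\sin\beta$ on the ball. Hence $S_m$ takes both signs there.

Otherwise $1-T/m<|f_l(x)/f_j(x)|\le1$ for some $l\neq j$. Then $|q_{jl}|\le A_3/m$ on the ball. By the choice of the constants in Step 1, $\nabla q_{jl}$ does not vanish on the compact set $\{x\in W:|f_j|=|f_l|\ge A_1\}$. By compactness, $\|\nabla q_{jl}(x)\|_*\ge A_4$ for large $m$. The values of $q_{jl}$ on the ball therefore fill an interval of length at least $A_5/m$. So the nonconstant polynomial $q_{jl}-\nu A_5/m$ has a zero in the ball for some integer $\nu$ with $|\nu|\le A_3/A_5$.

Let $p$ be the product of $S_m$ and all the polynomials $q_{jl}-\nu A_5/m$ with $j\neq l$ and $|\nu|\le A_3/A_5$, omitting constant factors. Then $p\neq0$ has degree at most $km+A_6$ and a zero in every $B(x,h_m)$, $x\in W$. Given $n$, take $m=\lfloor(n-A_6)/k\rfloor$. Since $\sigma_3>\sigma$, we have $h_m\le\pi/(2\sigma n)$ for large $n$. □

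**Theorem 2.3** *Let $\Omega$ be a convex body and put $\tau_*=\pi/(2\sigma(\Omega))$.*

*(a) If $0<\tau<\tau_*$, there is $A$ such that $\|p\|_\Omega\le A^n\|p\|_X$ for all large $n$, all $p\in\mathbb P_n$ and all finite $X\subset\Omega$ with $h_{X,\Omega}\le\tau/n$.*

*(b) If $\tau>\tau_*$, then for all large $n$ some nonzero $p\in\mathbb P_n$ vanishes on a finite set $X\subset\Omega$ with $h_{X,\Omega}\le\tau/n$.*

**Proof:** Part (a) follows from Lemma 2.1.

For (b) let $\tau_*<\tau'<\tau$ and $h=\tau'/n$. If $\epsilon>0$ is small, Lemma 2.2 gives a nonzero $p_1$ of degree at most $(1-\epsilon)n$ with a zero in $B(x,h)$ for all $x\in\Omega$. Near the boundary this zero may lie outside $\Omega$, so we add a second factor.

For $x\in\partial\Omega$ choose an affine function $\ell$ with $\ell(\Omega)=[-1,1]$ and $\ell(x)=1$. Then $\mathcal G\circ\ell\in\mathcal L$ vanishes on $\Omega$ and has infinite slope at $x$. Given any $K$, a maximum of finitely many such functions has slope greater than $K$ on a set $W=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le\delta\}$ with $\delta>0$. For large $K$, Lemma 2.2 gives a nonzero $p_2$ of degree at most $\epsilon n$ with a zero within distance $rh/(2R)$ of every point of $W$.

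If $x\in\Omega$ and $B(x,h)\not\subset\Omega$, then $x'=(1-h/(2R))x$ lies in $W$ for large $n$. By convexity, $B(x',rh/(2R))\subset\Omega\cap B(x,h)$. So the zeros of $p_1p_2$ in $\Omega$ have fill distance at most $h$, and a finite subset of them has fill distance at most $\tau/n$. □

**Remark 2.4** Let the norm be Euclidean. For a centrally symmetric body with inradius $r$, the theorem of [9] and (2) give $\tau_*=r$, which is half the width.

For unions of $n$ hyperplanes, half the width is the threshold on every convex body, by Bang's theorem [3]. For polynomials it is not. The body $\Omega=\{x:|x|\le1,\ x_j\ge0\text{ for all }j\}$ has width 1, and each of its points has a coordinate $x_j\le d^{-1/2}$. The function $V(z)=\max_j\mathcal G(2z_j-1)$ vanishes on $\Omega$ and has slope at least $(x_j(1-x_j))^{-1/2}\ge d^{1/4}$ there. Hence $\tau_*\le\frac\pi2d^{-1/4}$.

## 3 Estimates on Unit Balls

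Let $E\neq\{0\}$ be a real Banach space with unit ball $B$ and dual ball $B^*$. In infinite dimensions, $\mathbb P_n$ denotes the continuous polynomials of degree at most $n$.

A *martingale* will mean a finite sequence $M_j=M_{j-1}+\varepsilon_jg_j$ in $E^*$. Here $M_0$ is fixed, the $\varepsilon_j$ are independent symmetric signs, and $g_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. For $0<\theta\le1$ we define
$$N(\theta):=\sup\mathbb E\,\#\{j:\|g_j\|_*\ge\theta\},\qquad \Lambda:=1+\int_0^1\log N(\theta)\,d\theta,$$
where the supremum is over martingales with values in $B^*$. The function $N$ is nonincreasing and at least 1. Orthogonality of the steps, together with John's theorem in the second case, gives
$$N(\theta)\le\theta^{-2},\ \Lambda\le3\ \text{ in Hilbert space};\qquad N(\theta)\le d\theta^{-2},\ \Lambda\le\log d+3\ \text{ if }\dim E=d. \tag{5}$$

Let $\psi_\theta(f)\in[0,N(\theta)]$ be the same supremum restricted to $M_0=f$. Joining two martingales by a first step shows that
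$$\psi_\theta(f)\ge\tfrac12\big(\psi_\theta(f+g)+\psi_\theta(f-g)\big)+\mathbf 1_{\{\|g\|_*\ge\theta\}}\qquad\text{if }f\pm g\in B^*. \tag{6}$$

**Lemma 3.1** *We have $\Lambda\le1+5\log(4N(1/4))$.*

**Proof:** Assume that $N_0:=N(1/4)$ is finite, and let $0<a\le1$ with $N(a)<\infty$. Cut a martingale in $B^*$ into consecutive epochs. An epoch starting at the value $f$ ends with the first step such that $\|g_j\|_*\ge a$ or $\|M_j-f\|_*\ge2a$, or else with the last step.

On average at most $N(a)$ epochs end for the first reason. Now condition on the past at the start of an epoch, and let $M'$ be the value at its end. Apply (6) to the pair $f,M'$, and then along the martingale $(f+M_j)/2$. This gives
$$\tfrac12\psi_a(f)+\tfrac12\mathbb E\psi_a(M')+\operatorname{Prob}(\|M'-f\|_*\ge2a)\le\mathbb E\psi_a\Big(\frac{f+M'}2\Big)\le\psi_a(f).$$
The sum over the epochs telescopes, so on average at most $N(a)/2$ epochs end for the second reason. The expected number of epochs is thus at most $1+\frac32N(a)$.

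Within an epoch, omit the last step if its length is at least $a$. This length is known before the step is taken, so what remains is a martingale in $f+3aB^*$. On average it has at most $N_0$ steps of length at least $3a/4$. Hence
$$N(3a/4)\le N(a)+N_0\big(1+\tfrac32N(a)\big)\le4N_0N(a).$$
By induction, $N(\theta)\le(4N_0)^{k+2}$ for $\theta\ge(3/4)^{k+1}$. The claim follows from $\sum_{k\ge0}\frac14(\frac34)^k(k+2)=5$. □

Both bounds for $\sigma(B)$ use the potential
$$U(\zeta):=\int_0^1\mathcal G(\zeta/t)\,dt,$$
whose properties are collected in Lemma A.1. It equals $\frac\pi2|\zeta|$ on $[-1,1]$, and it grows like $t\log(1/t)$ at $\zeta=it$ for small $t>0$. This logarithm is the source of the dependence on the dimension.

**Lemma 3.2** *Let $\dim E<\infty$ and $\eta=e^{-L}$ with $L\ge1$. Suppose that finitely many real affine functions $\alpha_t,\beta_t$ and real numbers $\omega_t$ satisfy $\|\nabla\beta_t\|_*\ge\theta>0$ and*
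$$|\alpha_t|\le1,\qquad\max_t\big(|\alpha_t|+|\beta_t|+\omega_t\big)\le\max_t\big(|\alpha_t|+\omega_t\big)+\eta\qquad\text{on }B. \tag{7}$$
*Then $\sigma(B)\ge\theta(L-\log L-3)$.*

**Proof:** We may assume that the asserted bound is positive. Put
$$V(z):=\max_t\Big(U(\alpha_t(z))+\frac1LU(L\beta_t(z))+\frac\pi2\omega_t\Big).$$
Then $\frac L{L+1}V\in\mathcal L$. Fix $x\in B$ and let $t$ attain $\mu:=\max_t(|\alpha_t(x)|+\omega_t)$. By (7) and Lemma A.1(b), $V(x)\le\frac\pi2(\mu+\eta)$.

Choose $y$ with $\beta_t(x+iy)=\beta_t(x)+i\eta$ and $\|y\|\le\eta/\theta$. By Lemma A.1(b) and (c),
$$V(x+iy)\ge\frac\pi2\mu+\eta\log\frac1{L\eta}.$$
Thus $\operatorname{sl}V(x)\ge\theta(L-\log L-\pi/2)$. Multiplication by $L/(L+1)$ reduces this bound by at most $\theta$. □

For the upper bound we replace the norm by a smoother weight.

**Lemma 3.3** *Let $\Lambda<\infty$ and $0<\epsilon<1$. There is a 1-Lipschitz function $Q$ on $E$ with $\|x\|\le Q(x)\le\|x\|+\epsilon$ such that*
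$$\rho(s):=\sup_{x\in E,\ \|w\|=1}\big(Q(x+sw)+Q(x-sw)-2Q(x)\big)$$
*is nonnegative and satisfies*
$$\int_0^1\frac{\rho(s)}{2s^2}\,ds\le(1+\epsilon)\Lambda+2\log\frac1\epsilon .$$

**Proof:** Put
$$\Psi(f):=\epsilon\int_0^1\frac{\psi_\vartheta(f)}{N(\vartheta)}\,d\vartheta,\qquad\chi(\theta):=\epsilon\int_0^\theta\frac{d\vartheta}{N(\vartheta)},\qquad Q(x):=\sup_{f\in B^*}\big(f(x)+\Psi(f)\big).$$
Then $Q$ is convex and 1-Lipschitz. It has the stated bounds because $0\le\Psi\le\epsilon$. Write any two elements of $B^*$ as $f\pm g$. For $s>0$, (6) gives
$$\sum_\pm\big((f\pm g)(x\pm sw)+\Psi(f\pm g)\big)\le2Q(x)+2\big(s\|g\|_*-\chi(\|g\|_*)\big).$$
The last bracket is positive only if $\chi(\|g\|_*)<s$. Since $\chi$ is increasing, $\rho(s)/(2s)$ is at most the measure of $\{\theta\in(0,1]:\chi(\theta)<s\}$. By Fubini's theorem,
$$\int_0^1\frac{\rho(s)}{2s^2}\,ds\le\int_0^1\log\frac1{\chi(\theta)}\,d\theta .$$
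Finally, $\chi(\theta)\ge\epsilon^2\theta/\big((1+\epsilon)N(\theta/(1+\epsilon))\big)$. So the last integral is at most
$$2\log(1/\epsilon)+1+\log(1+\epsilon)+(1+\epsilon)(\Lambda-1),$$
which proves the claim. □

**Lemma 3.4** *Let $\Lambda<\infty$. Suppose either that $\dim E<\infty$, $V\in\mathcal L$ and $\delta=0$, or that $V=\frac1n\log|p|$ with $n\ge1$, $0\neq p\in\mathbb P_n$ and $\delta>0$. Then there is $x^*\in E$ with*
$$\|x^*\|\le1+3/\Lambda,\qquad V(x^*)\ge\sup_{5B}V-C,$$
*such that for all unit vectors $w$ and all real $s,t$,*
$$V(x^*+(s+it)w)\le V(x^*)+\delta+\tfrac\pi2|s|+\Gamma|t|,\qquad\Gamma:=\Lambda+4\log\Lambda+C .$$

**Proof:** Take $Q$ from Lemma 3.3 with $\epsilon=(2\Lambda)^{-2}$. We may assume $\delta\le\epsilon$. The number $M:=\sup_E(V-\frac\pi2Q)$ is finite, and it is attained in the first case. Choose $x^*$ with $V(x^*)-\frac\pi2Q(x^*)\ge M-\delta$.

For a unit vector $w$, the function $V(\zeta w)-U(\zeta)$ is subharmonic and bounded above outside $[-1,1]$. On $[-1,1]$ it is at most $M+\frac\pi2\epsilon$. The maximum principle gives
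$$V(x)\le M+\tfrac\pi2\epsilon+U(\|x\|)\qquad\text{for all }x\in E. \tag{8}$$
For $R=\|x^*\|$ it follows that $\frac\pi2R-U(R)\le3\epsilon$. If $R>1$, then Lemma A.1(b) yields
$$\frac{(R-1)^2}{2R}\le R-1-\log R\le3\epsilon\le\frac34 .$$
So $R\le3$, and then $R\le1+\sqrt{18\epsilon}\le1+3/\Lambda$. Since $V(x^*)\ge M-\epsilon$, (8) also gives the lower bound for $V(x^*)$.

Now let $v(\zeta)=V(x^*+\zeta w)-V(x^*)-\delta$. For real $s$ we have $v(s)\le\frac\pi2(Q(x^*+sw)-Q(x^*))$. Therefore
$$v(s)\le\tfrac\pi2|s|,\qquad v(s)+v(-s)\le\tfrac\pi2\rho(|s|).$$
By (8), also $v(s)\le C+\log|s|$ for $|s|\ge1$. The function $v$ is subharmonic of logarithmic growth, so in each half-plane it is at most its Poisson integral. For $t\neq0$ this gives
$$v(it)\le\frac{|t|}\pi\int_0^\infty\frac{v(s)+v(-s)}{s^2+t^2}\,ds\le|t|\Big(\int_0^1\frac{\rho(s)}{2s^2}\,ds+C\Big)\le\Gamma|t| .$$
The maximum principle for $v(s+it)-\frac\pi2|s|-\Gamma|t|$ in each quadrant finishes the proof. □

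**Theorem 3.5** *For every finite-dimensional normed space,*
$$c\Lambda\le\sigma(B)\le\Lambda+4\log\Lambda+C .$$

**Proof:** Lemma 3.4 shows that $\sigma((1+3/\Lambda)B)\le\Gamma$. The upper bound follows by scaling.

For the lower bound take a martingale in $B^*$ whose expected number of steps of length at least $1/4$ is $\nu$. We claim that
$$\sigma(B)\ge c\log(2+\nu). \tag{9}$$
By (2) we may assume $\nu\ge2e$.

View the martingale as a finite binary tree in which the node $t$ has value $f_t$ and its children have values $f_t\pm g_t$. Call an inner node *long* if $\|g_t\|_*\ge1/4$. Let $\nu_t$ be the expected number of long steps from $t$ onwards. With $\eta=2/\nu$, put
$$\alpha_t:=\tfrac12(1+f_t),\qquad\omega_t:=\eta\nu_t,\qquad\ell_t:=\alpha_t+\omega_t .$$
Then $0\le\alpha_t\le1$ on $B$. At the children of a long node $t$, the functions $\ell$ are $\ell_t-\eta\pm\beta_t$. At the children of any other inner node they are $\ell_t\pm\beta_t$. In both cases $\beta_t$ is affine with gradient $g_t/2$.

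Fix $x\in B$ and take a deepest node at which $\ell_t(x)$ is maximal. It is not a leaf, because $\ell\le1$ at the leaves and $\ell\ge2$ at the root. It is long, because otherwise one of its children would also be maximal. So the maximum over all nodes equals the maximum over the long nodes. For each long $t$, the number $\ell_t(x)+|\beta_t(x)|-\eta$ is the value at a child and does not exceed this maximum.

Thus the long nodes satisfy (7) with $\theta=1/8$. Lemma 3.2 and (2) give (9). Taking the supremum over all martingales and using Lemma 3.1 proves the lower bound. □

**Theorem 3.6** *Let $E$ be a real Banach space.*

*(a) If $\Lambda<\infty$, then for every $n\ge1$ and $p\in\mathbb P_n$, the ball $B$ contains a ball of radius $c/(\Lambda n)$ on which $|p|\ge C^{-n}\|p\|_B$.*

*(b) If $K$ is finite and $1\le K\le\Lambda$, then for all large $n$ there is a nonzero $p\in\mathbb P_n$ whose zeros in $B$ have fill distance at most $C/(Kn)$.*

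**Proof:** (a) Let $p\neq0$ and apply Lemma 3.4 with $\delta=(\log2)/n$. The polynomial $F(\zeta)=p(x^*+\zeta w)/p(x^*)$ satisfies $|F|\le2e$ for $|\zeta|\le1/(n(\Gamma+2))$. By the Schwarz lemma, $|F-1|\le\frac12$ for $|\zeta|\le1/(14n(\Gamma+2))$. So $|p|\ge C^{-n}\|p\|_{5B}$ on a ball of radius $c/(\Lambda n)$ inside $5B$. Now rescale by 5.

(b) By Lemma 3.1 there is a martingale in $B^*$ with $\log(2+\nu)\ge cK$, where $\nu$ is as in (9). Its values lie in a nonzero finite-dimensional subspace of $E^*$, which is the dual of a quotient of $E$. Apply (9) and Lemma 2.2 in this quotient, and pull the polynomial back to $E$. We obtain $p\neq0$ with a zero within distance $h=C/(Kn)$ of every point of $B$. For $x\in B$, a zero within distance $h$ of $(1-h)x$ lies in $B\cap B(x,2h)$. □

**Corollary 3.7** *For a real Banach space $E$ the following are equivalent.*

1. *There is $\tau>0$ such that for every $n\ge1$ and every nonzero $p\in\mathbb P_n$, some point of $B$ has distance at least $\tau/n$ from the zeros of $p$.*
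2. *$\Lambda<\infty$.*
3. *$E$ is superreflexive.*

**Proof:** The first two statements are equivalent by Theorem 3.6. By [10], $E$ is superreflexive if and only if $E^*$ is. If $E^*$ is not, then by [10] there is $\theta>0$ such that $B^*$ contains arbitrarily long martingales all of whose steps have length at least $\theta$. Hence $\Lambda=\infty$. If $E^*$ is superreflexive, then by [14] there are finite $q$ and $A$ such that $\sum_j\mathbb E\|g_j\|_*^q\le A$ for all martingales in $B^*$. Hence $N(\theta)\le A\theta^{-q}$ and $\Lambda<\infty$. □

## 4 Estimates on Domains Obeying a Cone Condition

Let $\Lambda<\infty$. We say that $\Omega\subset E$ obeys a cone condition with parameters $r>0$ and $\kappa\ge1$ if each $x\in\Omega$ has a point $x_0$ with $\|x-x_0\|\le\kappa r$ such that the convex hull of $x$ and $B(x_0,r)$ lies in $\Omega$. For $\Omega=B$ we can take $r=\kappa=1$. The Euclidean interior cone condition with radius $R$ and angle $\phi$ gives $r=R\sin\phi/(1+\sin\phi)$ and $\kappa=1/\sin\phi$.

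For $u$ smooth near $\Omega$ we put
$$|u|_k:=\sup\{|\partial_w^ku(x)|:x\in\Omega,\ \|w\|=1\}.$$

**Theorem 4.1** *There is an absolute constant $C_0\ge1$ with the following property. If $X\subset\Omega$ has fill distance at most $h>0$, and $k\ge1$ satisfies $C_0\Lambda kh\le r$, then*
$$\|u\|_\Omega\le(C_0\kappa^2\Lambda h)^k|u|_k+(C_0\kappa)^k\|u\|_X .$$

**Proof:** Put $\varrho=2\Lambda kh/c$ with $c$ from Theorem 3.6(a). We take $C_0\ge2/c$, so that $\varrho\le r$. Given $x\in\Omega$, shrink its cone towards $x$. We obtain a ball $B'=B(x_1,\varrho)$ with $\|x-x_1\|\le\kappa\varrho$ such that the convex hull of $x$ and $B'$ lies in $\Omega$. On this hull, the Taylor polynomial $p\in\mathbb P_{k-1}$ of $u$ at $x_1$ satisfies
$$|u-p|\le\Delta:=\frac{(\kappa\varrho)^k}{k!}|u|_k\le(C\kappa\Lambda h)^k|u|_k .$$
By Theorem 3.6(a), $B'$ contains a ball of radius $2h$ on which $|p|\ge C^{-k}\|p\|_{B'}$. This ball meets $X$. Together with (3) we obtain
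$$|u(x)|\le\Delta+(2\kappa)^k\|p\|_{B'}\le\Delta+(C\kappa)^k(\|u\|_X+\Delta).\qquad\square$$

As in [15], exponential orders follow by relating $k$ to $h$. For $0\le s\le1$ and $C_{\mathcal H}>0$ let
$$\|u\|_{\mathcal H}:=\sup_{k\ge0}\frac{|u|_k}{C_{\mathcal H}^kk^{sk}},\qquad\text{with }0^0=1 .$$

**Theorem 4.2** *For all sufficiently small $h$ and all $X\subset\Omega$ with fill distance at most $h$,*
$$\|u\|_\Omega\le\varepsilon(h)\|u\|_{\mathcal H}+(C_0\kappa)^{r/(\Lambda h)}\|u\|_X .$$
*Here, with $b=\min\{r,(e\kappa^2C_{\mathcal H})^{-1}\}$,*
$$\varepsilon(h)=\exp\Big(\frac{c(1-s)r}{\Lambda}\,\frac{\log h}{h}\Big)\ \text{ if }s<1,\qquad\varepsilon(h)=\exp\Big(-\frac{cb}{\Lambda h}\Big)\ \text{ if }s=1 .$$
*Suppose that $\Omega=B$, $r=\kappa=1$, and that $s<1$ or $s=C_{\mathcal H}=1$. Then the inequality fails for all small $h$ if $c$ is replaced by a sufficiently large absolute constant, whatever the factor in front of $\|u\|_X$.*

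**Proof:** For $s<1$ take $k=\lfloor r/(C_0\Lambda h)\rfloor$ in Theorem 4.1. The factor in front of $\|u\|_{\mathcal H}$ is then at most $(\kappa^2rC_{\mathcal H}k^{s-1})^k$. For $s=1$ take $k=\lfloor b/(C_0\Lambda h)\rfloor$, and it is at most $e^{-k}$. This proves the inequality.

For the converse, Theorem 3.6(b) gives $p\in\mathbb P_n$ with $n=\lceil C/(\Lambda h)\rceil$ and $\|p\|_B=1$ that vanishes on a set of fill distance at most $h$. By (3), $\|p\|_{2B}\le4^n$. Hence for $x,w\in B$ and complex $|\zeta|\le1$,
$$|p(x+\zeta w)|\le4^ne^{n\mathcal G(\zeta)}\le10^n .$$
Cauchy's estimate gives $|p|_k\le10^nk^k$ for $k\le n$, and $|p|_k=0$ for $k>n$. Thus
$$\|p\|_{\mathcal H}\le\big(10\max\{1,C_{\mathcal H}^{-1}\}\big)^n\,n^{(1-s)n},$$
and $u=p$ violates the stronger inequality. □

## 5 Estimates on Compact Cubes

In this section $\Omega=[-1,1]^d$ is the unit ball of the maximum norm, and $d\ge3$.

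**Theorem 5.1** *We have $c\log\log d\le\Lambda\le\log\log d+5$, and*
$$\sigma([-1,1]^d)=\log\log d+O(\log\log\log d)\qquad(d\to\infty).$$

**Proof:** The dual norm is $\|\cdot\|_1$. For $q=1+1/\log d$ we have $\|g\|_q\le\|g\|_1\le e\|g\|_q$. Since $1<q\le2$, the space $\ell_q$ satisfies the convexity inequality [2]
$$\tfrac12\big(\|f+g\|_q^2+\|f-g\|_q^2\big)\ge\|f\|_q^2+(q-1)\|g\|_q^2 .$$
Summing it along a martingale gives $N(\theta)\le e^2\theta^{-2}\log d$. This proves the upper bound for $\Lambda$. Theorem 3.5 then gives the upper bound for $\sigma$.

For the lower bound let $J=\lfloor\log_2d\rfloor\ge3$ and $\eta=1/J$. Let $t$ run over the dyadic blocks of $\{1,\dots,2^J\}$ of sizes $2^j$ with $1\le j\le J$. Let $\alpha_t(x)$ be the mean of the coordinates of $x$ in $t$, and let $\alpha_t\pm\beta_t$ be the means over the two halves of $t$. Put $\omega_t=j/J$. Then $\|\nabla\beta_t\|_1=1$.

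Fix $x\in\Omega$ and put $\mu=\max_t(|\alpha_t(x)|+\omega_t)$. The full block shows that $\mu\ge1$. The number $|\alpha_t(x)|+|\beta_t(x)|$ is the modulus of the mean over one of the halves of $t$. If $j\ge2$, this half is itself one of our blocks, so
$$|\alpha_t(x)|+|\beta_t(x)|+\omega_t\le\mu+\eta .$$
If $j=1$, the left side is at most $1+\eta\le\mu+\eta$. Thus (7) holds, and Lemma 3.2 gives
$$\sigma(\Omega)\ge\log J-\log\log J-3 .$$
The lower bound for $\Lambda$ follows from Theorem 3.5 and $\Lambda\ge1$. □

This yields the Madych–Nelson lemma with the optimal order in $d$.

**Corollary 5.2** *Divide a cube $\Omega\subset\mathbb R^d$ into $m^d$ equal subcubes.*

*(a) If $n\ge1$, $m\ge Cn\log\log d$, and $X\subset\Omega$ meets every subcube, then $\|p\|_\Omega\le C^n\|p\|_X$ for all $p\in\mathbb P_n$.*

*(b) If $n\ge n_0(d)$ and $m\le cn\log\log d$, then some nonzero $p\in\mathbb P_n$ has a zero in the interior of every subcube.*

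**Proof:** We may take $\Omega=[-1,1]^d$, so that the subcubes are balls of radius $1/m$. In case (a), the ball from Theorem 3.6(a) contains a subcube. In case (b), the zeros from Theorem 3.6(b) have fill distance less than $1/m$. □

**Remark 5.3** The cross-polytope is asymptotically the worst unit ball. By (5) and Theorem 3.5, $\sigma(B)\le\log d+O(\log\log d)$ for every norm on $\mathbb R^d$. For the $\ell_1$ norm, take all pairs $\alpha=\sum_{l\ne j}\pm x_l$ and $\beta=x_j$, with $\omega=0$. Then (7) holds with $\eta=1/d$, because $\min_j|x_j|\le1/d$ on $B$. Hence $\sigma(B)=\log d+O(\log\log d)$.

## 6 Kernels and Native Spaces

Let $G(x)=e^{-b^2|x|^2}$ with $b>0$. The expansion
$$G(x-y)=G(x)G(y)\sum_\alpha\frac{(2b^2)^{|\alpha|}}{\alpha!}x^\alpha y^\alpha$$
shows that, on any set with interior points, the native space consists of the functions
$$u=G\sum_\alpha u_\alpha x^\alpha\qquad\text{with}\qquad\|u\|_{\mathcal N_G}^2=\sum_\alpha\frac{\alpha!\,u_\alpha^2}{(2b^2)^{|\alpha|}}<\infty. \tag{10}$$

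**Theorem 6.1** *Let $\Omega\subset\mathbb R^d$ be a convex body, let the fill distance be measured in any norm, and put $a_*=\pi/(4\sigma(\Omega))$. Let $1\le q\le\infty$.*

*(a) If $0<a<a_*$ and $\alpha\in\mathbb N_0^d$, there are $\tilde a,h_0>0$ such that*
$$\|D^\alpha u\|_{L_q(\Omega)}\le e^{a\log(h)/h}\|u\|_{\mathcal N_G}+e^{\tilde a/h}\|u\|_X$$
*for all $u\in\mathcal N_G$ and all finite $X\subset\Omega$ with $h_{X,\Omega}\le h\le h_0$.*

*(b) If $a>a_*$, then for all small $h$ there are a finite $X\subset\Omega$ with $h_{X,\Omega}\le h$ and a function $u\in\mathcal N_G$ with $u|_X=0$ and*
$$\|u\|_{L_q(\Omega)}>e^{a\log(h)/h}\|u\|_{\mathcal N_G}.$$

**Proof:** Let $Z\subset\mathbb C^d$ be a closed ball containing $\Omega$ in its interior. Below, $A$ denotes varying constants independent of $n\ge 1$, $X$ and $u$. On $\mathbb P_n$, the $L_q(\Omega)$ norms, the norm $\|\cdot\|_Z$ and the largest modulus of a coefficient are equivalent up to factors $A^n$. This follows by expanding in tensor product Legendre polynomials on a cube inside $\Omega$.

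(a) Choose $2a<\tau<2a_*=\tau_*$ and $n=\lfloor\tau/h\rfloor$. Write $u=G(p+R_n)$, where $p$ is the part of the series in (10) of degree at most $n$. The Cauchy–Schwarz inequality gives, for $z\in Z$,
$$|R_n(z)|\le\Big(\sum_{k>n}\frac{(2b^2|z|^2)^k}{k!}\Big)^{1/2}\|u\|_{\mathcal N_G}\le\frac{A^n}{\sqrt{n!}}\|u\|_{\mathcal N_G}.$$
We have $\|p\|_X\le A\|u\|_X+\|R_n\|_Z$. So Theorem 2.3(a) and Cauchy's estimate yield
$$\|D^\alpha u\|_{L_q(\Omega)}\le A\|u\|_Z\le A^n\Big(\frac{\|u\|_{\mathcal N_G}}{\sqrt{n!}}+\|u\|_X\Big).$$
The claim follows from $\log(A^n/\sqrt{n!})=(\tau/2+o(1))\log(h)/h$.

(b) Choose $\tau_*<\tau<2a$ and $n=\lceil\tau/h\rceil$. Take $p$ and $X$ from Theorem 2.3(b), and put $u=Gp$. By (10), $\|u\|_{\mathcal N_G}\le A^n\sqrt{n!}\,\|u\|_{L_q(\Omega)}$. Stirling's formula finishes the proof. □

**Remark 6.2** Theorem 4.2 applies to both Gaussians and inverse multiquadrics. Indeed, the reproducing property of a kernel $K(x-y)$ gives $|\partial_w^ku(x)|^2\le|\partial_w^{2k}K(0)|\,\|u\|^2_{\mathcal N_K}$. In the Euclidean norm, this embeds $\mathcal N_G$ into the class with $s=1/2$ and $C_{\mathcal H}=2b$. It embeds the native space of $(b^2+|x|^2)^{-\beta}$, $\beta>0$, into the class with $s=1$ and $C_{\mathcal H}=3/b$. Since $\Lambda\le3$, the resulting exponents do not depend on $d$. We do not determine the exact exponent for inverse multiquadrics, nor the best constant $\tilde a$ in (1).

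## 7 Application to Smoothed Interpolation

Let $X=\{x_1,\dots,x_N\}\subset\Omega$, $\lambda\ge0$ and $f\in\mathcal N_G$. The smoothed interpolant is
$$s_{\lambda,X}f=\sum_jv_jG(\cdot-x_j),\qquad\text{where}\quad\big((G(x_j-x_l))_{j,l}+\lambda\,\mathrm{Id}\big)v=f|_X .$$
Ordinary interpolation is the case $\lambda=0$. By [19, Proposition 3.1],
$$\|s_{\lambda,X}f\|_{\mathcal N_G}\le\|f\|_{\mathcal N_G},\qquad\|f-s_{\lambda,X}f\|_X\le\sqrt\lambda\,\|f\|_{\mathcal N_G}. \tag{11}$$
Let $\mathcal E(h)$ be the supremum of $\|f-s_{\lambda,X}f\|_{L_q(\Omega)}$ over all $f$ with $\|f\|_{\mathcal N_G}\le1$ and all finite $X\subset\Omega$ with $h_{X,\Omega}\le h$.

**Theorem 7.1** *Under the assumptions of Theorem 6.1, choose $0\le\lambda=\lambda(h)\le e^{2a_*\log(h)/h}$. Then*
$$\lim_{h\to0}\frac{h\log\mathcal E(h)}{\log h}=\frac{\pi}{4\sigma(\Omega)} .$$
*No reconstruction method based on the data $f|_X$ has a larger worst-case exponent.*

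**Proof:** For $a<a_*$, Theorem 6.1(a) and (11) give
$$\mathcal E(h)\le2e^{a\log(h)/h}+\sqrt\lambda\,e^{\tilde a/h}\le3e^{a\log(h)/h}$$
for small $h$. For $a>a_*$, take $u$ and $X$ from Theorem 6.1(b) with $\|u\|_{\mathcal N_G}=1$. The functions $u$ and $-u$ have the same data on $X$. So every method has an error of at least $e^{a\log(h)/h}$ for one of them. □

**Corollary 7.2** *On $[-1,1]^d$ with the fill distance measured in the maximum norm,*
$$\lim_{d\to\infty}\Big(\log\log d\cdot\lim_{h\to0}\frac{h\log\mathcal E(h)}{\log h}\Big)=\frac\pi4 .$$
*With the Euclidean fill distance, the inner limit equals $1/2$ in every dimension.*

**Proof:** Combine Theorem 7.1 with Theorem 5.1 and Remark 2.4. □

## A The Potential $U$

Up to an additive constant, $U$ is the potential of the Ullman distribution, which is classical in the theory of the weight $e^{-|x|}$ [16].

**Lemma A.1** *The function $U$ has the following properties.*

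*(a) It is continuous and subharmonic on $\mathbb C$, harmonic outside $[-1,1]$, and $U(\zeta)=\log|\zeta|+O(1)$ at infinity.*

*(b) For real $s$ we have $U(s)=\frac\pi2|s|$ if $|s|\le1$, and $\frac\pi2|s|-U(s)\ge|s|-1-\log|s|\ge0$ if $|s|\ge1$.*

*(c) For real $s$ and $t$ we have $U(s+it)\ge U(s)$. If $t>0$, then also $U(s+it)\ge t\log(1/t)$.*

**Proof:** Part (a) follows from the corresponding properties of $\mathcal G$ and the bounds $\log^+|\zeta|\le\mathcal G(\zeta)\le\log(1+2|\zeta|)$.

The function $U$ is even, and for $s>0$ a substitution gives
$$U(s)=s\int_0^{\min\{1,1/s\}}\operatorname{arcosh}(1/v)\,dv .$$
The integral over $[0,1]$ equals $\pi/2$. For $s\ge1$ the difference $\frac\pi2s-U(s)$ is therefore at least $s\int_{1/s}^1\log(1/v)\,dv=s-1-\log s$. This proves (b).

The level curves of $\mathcal G$ are ellipses with semi-axes $\cosh\mathcal G$ and $\sinh\mathcal G$. Hence $\mathcal G(s+it)\ge\mathcal G(s)$ and $\mathcal G(s+it)\ge\operatorname{arsinh}|t|$. For $t>0$,
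$$\int_0^1\operatorname{arsinh}(t/v)\,dv=\operatorname{arsinh}t+t\operatorname{arsinh}(1/t)\ge t\log(1/t),$$
which proves (c). □
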